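\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\atantwo}{atan2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\epsmach}{\epsilon_{\text{mach}}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
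\newcommand{\bT}{\mathbf T}
\newcommand{\cls}{\mathcal C}

\title{Optimal accuracy of eigenvalues computed from\\ division-free expressions for matrix invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical closed-form eigenvalue solvers evaluate a few polynomial invariants of a matrix and compute the eigenvalues from these numbers alone. We determine the best accuracy of this approach in the standard $(1+\delta)$ model of rounding, over all finite lists of invariants and all division-free ways of evaluating them separately. For real diagonalizable matrices of any fixed order $n\ge3$, with eigenbasis condition number $\kappa$, the optimal worst-case error is of order $\kappa^2\norm{\A}\epsmach$. For every $n$ we construct redundant invariants, given by branch-free formulas, whose computed values determine all eigenvalues to this accuracy, however they cluster. This list is very long, and the final recovery step is taken to be exact. Conversely, no list and no recovery step can do better, so the Bauer--Fike level $\kappa\norm{\A}\epsmach$ is out of reach. The proof also shows that an invariant has a forward stable division-free algorithm only if it is a polynomial in $\tr\A$ and $\tr\A^2$. This rules out the determinant, the discriminant and $J_3$. For diagonalizable $3\times3$ matrices with real spectrum, we give a short trigonometric formula that attains the optimal order entirely in floating-point arithmetic.
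\end{abstract}

\noindent\textbf{Keywords:} eigenvalues, matrix invariants, numerical stability, division-free algorithms, lower bounds

\section{Introduction and motivation}

Let $\A\in\R^{3\times3}$ have real spectrum, and write $\dev\A=\A-\frac13(\tr\A)\I$. Its eigenvalues depend only on $I_1=\tr\A$, $J_2=\frac12\tr(\dev\A)^2$ and $J_3=\det(\dev\A)$, through
\begin{equation}
\lambda_k=\frac13\Bigl(I_1+2\sqrt{3J_2}\,\cos\frac{\varphi+2\pi k}{3}\Bigr),
\qquad
\cos\varphi=\frac{\sqrt{27}\,J_3}{2J_2^{3/2}},\quad \varphi\in[0,\pi],
\label{eq:trig}
\end{equation}
see Smith \cite{Smith}. Le Verrier's method for $n\times n$ matrices has the same two stages,
\begin{equation}
\A\ \longmapsto\ \bigl(f_1(\A),\dots,f_N(\A)\bigr)\ \longmapsto\ (\lambda_1,\dots,\lambda_n),
\label{eq:scheme}
\end{equation}
where the $f_i$ are polynomial invariants. Such methods fell out of use once Wilkinson \cite{Wilkinson} and others had exposed their instability; Rehman and Ipsen \cite{RehmanIpsen} review this history. Even for a symmetric matrix, rounding the coefficients of the characteristic polynomial can move an $m$-fold eigenvalue by about $\epsmach^{1/m}$.

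This objection does not apply to a \emph{redundant} list of invariants. An additional invariant that vanishes when eigenvalues coalesce can retain information that rounding has removed from the others. For $n=3$, La Porte (as reported by Blinn \cite{Blinn}) brought the discriminant $\Delta=4J_2^3-27J_3^2$ into the computation of $\varphi$. Habera and Zilian \cite{HZ21} evaluated $\Delta$ directly from the matrix entries, using the factorization of Parlett \cite{Parlett}. Harari and Albocher \cite{HA22,HA23} developed related formulas for symmetric matrices.

The starting point of this work is the recent study of Habera and Zilian \cite{HZ25}. They prove that their formula for $J_2$ is stable. In their experiments, the formulas for $J_3$, $\Delta$ and the eigenvalues are stable when the condition number $\kappa$ of the eigenbasis is small and unstable when it is large. Their benchmark for the eigenvalues is the error $\mathcal O(\kappa\norm{\A}\epsmach)$ that the Bauer--Fike theorem \cite{BauerFike} guarantees for backward stable algorithms. They leave open a proof of stability in the well-conditioned case. Their results raise two further questions. Can better formulas or more invariants remove the instability? Does redundancy help beyond $n=3$, where clusters of eigenvalues can be nested on many scales?

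We answer both questions in the standard model of rounding. Suppose that the invariants in \eqref{eq:scheme} are evaluated separately, by additions, subtractions and multiplications, and that the second stage is an arbitrary exact map. Then, for every $n\ge3$, the optimal worst-case eigenvalue error on real diagonalizable matrices is of order
\begin{equation}
\kappa^2\,\norm{\A}\,\epsmach .
\label{eq:law}
\end{equation}
This statement and its companions are proved as follows.
\begin{itemize}
\item No method of this kind has a smaller order of error, even if it branches (Theorem~\ref{thm:lower}). The same holds for branch-free formulas that share intermediate results and apply divisions, radicals or other smooth functions to invariants (Theorem~\ref{thm:shared}).
\item One fixed list of branch-free formulas attains \eqref{eq:law} for all diagonalizable matrices of order $n$, with no assumption on eigenvalue gaps (Theorem~\ref{thm:upper}). On symmetric matrices it is therefore as accurate as a backward stable algorithm, up to a constant depending on $n$. The construction is not efficient.
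\item An invariant has a forward stable division-free algorithm only if it is a polynomial in $\tr\A$ and $\tr\A^2$ (Theorem~\ref{thm:invariants}). The contrast observed in \cite{HZ25} between $I_1,J_2$ and $J_3,\Delta$ is thus unavoidable. Divisions can always be eliminated from the exact computation of a polynomial \cite{Strassen}, but already for the $3\times3$ determinant this cannot preserve stability.
\item For $n=3$ and real spectrum, four invariants and a floating-point version of \eqref{eq:trig} attain \eqref{eq:law} (Theorem~\ref{thm:three}). This gives the guarantee sought in \cite{HZ25} for well-conditioned eigenbases, for a formula that differs from theirs.
\end{itemize}

Lower bounds involving rounding errors of whole classes of programs go back to Miller \cite{Miller}. The closest work known to us is that of Demmel, Dumitriu and Holtz \cite{DDH}, whose model of division-free algorithms we follow. They ask which polynomials can be evaluated with small \emph{relative} error, a much stronger demand than stability that already fails for $x+y+z$. Instability can also be proved by exhibiting an ill-conditioned intermediate step, see \cite{BNV}. Here the intermediate quantities are arbitrary, and the obstruction comes from a symmetry of second-order Taylor remainders.

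\section{Numerical stability}
\label{sec:model}

We work in the standard model \cite{Higham}. An operation returns its exact result multiplied by $1+\delta$, where $\abs\delta\le\epsmach\le1$. Nothing else is assumed about the numbers $\delta$, and errors are measured in the worst case over them. Inputs and constants are exact.

A \emph{formula} is a finite sequence of nodes. Each node is an entry of $\A\in\R^{n\times n}$, a real constant, or the sum, difference or product of two earlier nodes. Nodes may be reused, and one is the output. We identify a node with the polynomial in $\A$ that it computes in exact arithmetic. A \emph{division-free algorithm} is a finite tree, independent of $\epsmach$, that performs such operations and may branch on the signs of computed values. Each leaf thus carries a formula. The algorithm \emph{evaluates} $f$ if, for each fixed $\A$, its worst-case error $\abs{\fl(f(\A))-f(\A)}$ tends to zero with $\epsmach$. In particular it is exact when all $\delta$ vanish.

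For a node $v$ of a formula for $f$, let $\bar v$ be the derivative of the output with respect to an additive perturbation of that node. It is again a polynomial in $\A$. If $\delta_v$ is the rounding error at $v$, then \cite{Linnainmaa}
\begin{equation}
\fl(f(\A))=f(\A)+\sum_v v(\A)\,\bar v(\A)\,\delta_v+\mathcal O(\epsmach^2),
\label{eq:first-order}
\end{equation}
where the sum runs over the arithmetic operations.

An \emph{invariant} is a real polynomial $f$ with $f(\U\A\U^{-1})=f(\A)$. Equivalently, $f(\A)=F(\lambda)$ for a symmetric polynomial $F$ in the eigenvalues, and $F$ is a polynomial in the power sums $p_m(\lambda)=\sum_i\lambda_i^m=\tr\A^m$, $1\le m\le n$. We say that $f$ is of \emph{quadratic type} if only $p_1$ and $p_2$ occur. The invariants $I_1$ and $J_2$ are of quadratic type. For $n\ge3$ the determinant and the discriminant are not, and neither is $J_3$.

An \emph{invariant method} consists of invariants $f_1,\dots,f_N$, a division-free algorithm evaluating each of them, and a \emph{recovery map} $\Phi:\R^N\to\mathbb C^n$. The algorithms run separately, each with its own rounding errors, and the method returns
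\[
\hat\lambda=\Phi\bigl(\fl(f_1(\A)),\dots,\fl(f_N(\A))\bigr).
\]
Its error is $\dist(\hat\lambda,\lambda(\A))$, where $\dist(\mu,\lambda)$ is the minimum of $\max_i\abs{\mu_i-\lambda_i}$ over all orderings of $\lambda$.

The matrix norm is the spectral norm, and $\kappa_2(\U)=\norm{\U}\norm{\U^{-1}}$. For diagonalizable $\A$, we write $\kappa(\A)$ for the infimum of $\kappa_2(\U)$ over all complex $\U$ such that $\U^{-1}\A\U$ is diagonal. An algorithm for $f$ is \emph{forward stable} if there is a constant $C$ such that, for every $\A$,
\begin{equation}
\abs{\fl(f(\A))-f(\A)}\le C\bigl(\norm{\mathbf J_f(\A)}\norm{\A}+\abs{f(\A)}\bigr)\epsmach+\mathcal O(\epsmach^2).
\label{eq:forward}
\end{equation}
Here $\mathbf J_f=\partial f/\partial\A$, and the last term may depend on $\A$. Backward stability implies \eqref{eq:forward}, and so do the deviatoric stability bounds of \cite{HZ25}.

\section{Invariants}
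\label{sec:invariants}

In this section and the next, $n\ge3$. Let $\lambda\in\R^n$ have distinct entries, let $\D=\diag(\lambda)$, and let $\cls$ be the set of real matrices similar to $\D$. We will find a term of \eqref{eq:first-order} that is a product of three factors, all of which grow as the eigenbasis degenerates within $\cls$.

\begin{lemma}
\label{lem:three}
Let $f$ be an invariant such that $\nabla F(\lambda)$ is not a linear combination of $(1,\dots,1)$ and $\lambda$. Then every formula for $f$ contains a multiplication $v=ab$ for which none of $a$, $b$ and $\bar v$ is constant on $\cls$.
\end{lemma}

\begin{proof}
Fix $\X$ and $\Y$, and attach to each node its Taylor remainder
\[
r_v=v(\Y)-v(\X)-Dv(\X)[\Y-\X].
\]
We propagate it through the formula, as is done for slopes in interval analysis \cite{KN}. It vanishes for entries and constants, and
\[
r_{a\pm b}=r_a\pm r_b,\qquad
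r_{ab}=b(\X)r_a+a(\X)r_b+\bigl(a(\Y)-a(\X)\bigr)\bigl(b(\Y)-b(\X)\bigr).
\]
These are the rules for first-order perturbations at $\X$, with a source term at each multiplication. By the definition of $\bar v$,
\begin{equation}
f(\Y)-f(\X)-Df(\X)[\Y-\X]=\sum_{v=ab}\bar v(\X)\bigl(a(\Y)-a(\X)\bigr)\bigl(b(\Y)-b(\X)\bigr).
\label{eq:secant}
\end{equation}

Suppose that the conclusion fails, and let $\X,\Y\in\cls$. A term on the right vanishes if $a$ or $b$ is constant on $\cls$, and it is symmetric in $\X,\Y$ if $\bar v$ is constant on $\cls$. The whole sum is therefore symmetric. Since $f(\X)=f(\Y)$, we obtain
\begin{equation}
Df(\X)[\Y-\X]=Df(\Y)[\X-\Y].
\label{eq:symmetry}
\end{equation}
Put $g=\nabla F(\lambda)$, and let $\tilde\lambda,\tilde g$ arise from $\lambda,g$ by the same cyclic permutation of three indices $i,j,k$. As $F$ is symmetric, $\nabla F(\tilde\lambda)=\tilde g$. Take $\X=\D$ and $\Y=\diag(\tilde\lambda)$. Because $g\cdot\lambda=\tilde g\cdot\tilde\lambda$, Eq.~\eqref{eq:symmetry} becomes $g\cdot\tilde\lambda=\tilde g\cdot\lambda$, that is,
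\[
g_i(\lambda_j-\lambda_k)+g_j(\lambda_k-\lambda_i)+g_k(\lambda_i-\lambda_j)=0 .
\]
Thus any three of the points $(\lambda_i,g_i)$ are collinear. The $\lambda_i$ are distinct, so $g_i$ is an affine function of $\lambda_i$, contrary to the hypothesis.
\end{proof}

For invertible real matrices $\G$ and $\V$, consider the path in $\cls$ given by
\begin{equation}
\A_t=\U_t\D\U_t^{-1},\qquad \U_t=\G\bT_t\V,\qquad \bT_t=\diag(t,1,\dots,1).
\label{eq:path}
\end{equation}

\begin{lemma}
\label{lem:growth}
Let $a$ be a polynomial that is not constant on $\cls$. For almost every pair $(\G,\V)$ there is $c>0$ such that $\abs{a(\A_t)}\ge ct$ for all large $t$.
\end{lemma}

\begin{proof}
The value $a(\A_t)$ is a Laurent polynomial in $t$ whose coefficients are rational in $(\G,\V)$. It suffices to show that the coefficient of some positive power is not identically zero. Suppose otherwise.

Let $W$ be the span of the functions $\X\mapsto a(\G\X\G^{-1})$ on $\cls$, over all invertible $\G$. This space is finite-dimensional, and $\mathrm{GL}_n(\R)$ acts on it by conjugating the argument. For $w\in W$, expand $w(\bT_t\X\bT_t^{-1})=\sum_jt^jw_j(\X)$. Each $w_j$ lies in $W$, by interpolation in $t$, and $\bT_t$ multiplies it by $t^j$, by the group law. Hence $\bT_t$ acts diagonalizably, with eigenvalues $t^{j_1},t^{j_2},\dots$, and our supposition says that all $j_l\le0$.

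The scalar matrix $t\I$ acts trivially and is a product of $n$ conjugates of $\bT_t$. Taking determinants on $W$ gives $\sum_lj_l=0$, so all $j_l$ vanish. The kernel of the action is then a normal subgroup containing $\bT_t$ for every $t\ne0$. It is not central, so it contains $\mathrm{SL}_n(\R)$, and hence all of $\mathrm{GL}_n(\R)$. This makes $a$ constant on $\cls$, a contradiction.
\end{proof}

We have $\kappa_2(\U_t)=\mathcal O(t)$ and $\norm{\A_t}\le\kappa(\A_t)\norm{\D}$. Lemma~\ref{lem:growth}, applied to a matrix entry, therefore gives for almost every $(\G,\V)$
\begin{equation}
\norm{\A_t}\asymp\kappa(\A_t)\asymp\kappa_2(\U_t)\asymp t\qquad(t\to\infty),
\label{eq:sizes}
\end{equation}
where $\asymp$ means equality up to bounded positive factors. The next lemma combines the two previous ones and accounts for branching.

\begin{lemma}
\label{lem:noise}
Let finitely many division-free algorithms evaluate invariants $f_i$, none of quadratic type. There are a path \eqref{eq:path} satisfying \eqref{eq:sizes} and a constant $c_1>0$ with the following property. For every large integer $t$ and every $i$, there are a vector $\omega$ with entries in $[-1,1]$ and a number $\sigma$ with $\abs\sigma\ge c_1t^3$ such that the $i$th algorithm, with input $\X$ and rounding errors $\delta=u\omega$, returns
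\begin{equation}
f_i(\X)+u\bigl(\sigma+o(1)\bigr)\qquad\text{as }\X\to\A_t,\ u\to0^+ .
\label{eq:noise}
\end{equation}
For $\X$ near $\A_t$ and small $u>0$, this output is a polynomial in $(\X,u)$.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the countable field generated by the constants in the algorithms and the coefficients of the $f_i$. Choose $\lambda_1,\dots,\lambda_n$ algebraically independent over $\mathbb K$. Writing $F_i=P_i(p_1,\dots,p_n)$, we have
\[
\nabla F_i(\lambda)=\sum_{m=1}^n m\,\frac{\partial P_i}{\partial p_m}\,(\lambda_1^{m-1},\dots,\lambda_n^{m-1}).
\]
The $n$ vectors on the right are linearly independent. Some $\partial P_i/\partial p_m$ with $m\ge3$ is a nonzero polynomial over $\mathbb K$, so it does not vanish at $\lambda$. Lemma~\ref{lem:three} therefore applies to each $f_i$.

Call a leaf of the $i$th algorithm \emph{exact} if its formula is identically $f_i$. For each exact leaf, apply Lemma~\ref{lem:growth} to the three factors supplied by Lemma~\ref{lem:three}. For almost every $(\G,\V)$ we obtain \eqref{eq:sizes} and a constant $c>0$ such that, for every exact leaf and all large $t$,
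\begin{equation}
\max_v\abs{v(\A_t)\bar v(\A_t)}\ge ct^3 .
\label{eq:cubic}
\end{equation}
Choose such a pair whose entries are algebraically independent over $\mathbb K(\lambda)$, and let $t$ be a positive integer. A polynomial over $\mathbb K$ that vanishes at $\A_t$ must then vanish for all choices of $\lambda,\G,\V$. It vanishes on the open set of matrices with distinct real eigenvalues, and so it is zero. In other words, the entries of $\A_t$ are algebraically independent over $\mathbb K$.

Fix one algorithm, with $L$ leaves and $M$ operations in the whole tree. Each quantity whose sign is tested is a polynomial $q(\X,\delta)$ over $\mathbb K$. If $q\ne0$, let $q_0$ be its nonzero homogeneous part of lowest degree in $\delta$. Then $q_0(\A_t,\cdot)\ne0$, so $q_0(\A_t,\omega)\ne0$ for almost every $\omega\in[-1,1]^M$. This number determines the sign of $q(\X,u\omega)$ for $\X$ near $\A_t$ and small $u>0$. Hence almost every $\omega$ selects one leaf for all such $(\X,u)$. Letting $u\to0$ shows that the formula of this leaf agrees with $f_i$ at $\A_t$. By algebraic independence, the leaf is exact.

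Some leaf is selected by a set of $\omega$ of relative volume at least $1/L$. For this leaf put $\sigma(\omega)=\sum_v\omega_v\,v(\A_t)\bar v(\A_t)$. Varying only the coordinate with the largest coefficient and using \eqref{eq:cubic}, we see that $\abs{\sigma(\omega)}<ct^3/(2L)$ on a set of relative volume at most $1/(2L)$. Thus some $\omega$ selects this leaf and has $\abs{\sigma(\omega)}\ge ct^3/(2L)$. Now \eqref{eq:noise} follows from \eqref{eq:first-order}.
\end{proof}

\begin{theorem}
\label{thm:invariants}
Let $n\ge3$, and let $f$ be an invariant that is not a polynomial in $\tr\A$ and $\tr\A^2$. In the model of Section~\ref{sec:model}, no division-free algorithm evaluating $f$ is forward stable, even on the matrices with distinct real eigenvalues. On a sequence of such matrices with $\kappa(\A)\to\infty$, its first-order error exceeds the first-order term of \eqref{eq:forward} by a factor at least proportional to $\kappa(\A)$.
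\end{theorem}

\begin{proof}
By Lemma~\ref{lem:noise}, the error at $\A_t$ can be as large as $(c_1t^3+o(1))\epsmach$ as $\epsmach\to0$. On the other hand, $f(\A_t)$ is constant and $\mathbf J_f(\A_t)^{\mathsf T}=\U_t\diag(\nabla F(\lambda))\U_t^{-1}$. By \eqref{eq:sizes}, the first-order term of \eqref{eq:forward} is $\mathcal O(t^2)\epsmach$.
\end{proof}

\section{Eigenvalues: lower bound}

Theorem~\ref{thm:invariants} does not yet exclude a recovery map that exploits the relations between many inaccurate invariants. We exclude it by finding two matrices that produce identical data.

\begin{theorem}
\label{thm:lower}
For every invariant method of order $n\ge3$ there is $c>0$ with the following property. For every $\kappa_0$, and all $\epsmach>0$ small enough in terms of $\kappa_0$ and the method, there are a matrix $\A$ with distinct real eigenvalues and $\kappa(\A)\ge\kappa_0$, and admissible rounding errors, for which
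\[
\dist(\hat\lambda,\lambda(\A))\ge c\,\kappa(\A)^2\,\norm{\A}\,\epsmach .
\]
This remains true if the recovery map depends on $\epsmach$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:noise} to those $f_i$ that are not of quadratic type, and fix a large integer $t$. Let $\ell>0$ be a Lipschitz constant, in the maximum norm, for all the $F_i$ near $\lambda$. Put
\[
h=c_1t^3\epsmach/(4\ell).
\]
The real vectors with the same $p_1$ and $p_2$ as $\lambda$ form a sphere of positive radius and dimension $n-2\ge1$. For small $\epsmach$, this sphere contains a point $\lambda'$ with $\max_j\abs{\lambda_j'-\lambda_j}=\dist(\lambda',\lambda)=h$. Let $\A'=\U_t\diag(\lambda')\U_t^{-1}$. Then $\A'\to\A_t$ as $\epsmach\to0$.

We claim that each algorithm can return the same number on $\A_t$ and on $\A'$. If $f_i$ is of quadratic type, take all rounding errors to be zero. Otherwise, take $\omega$ and $\sigma$ from Lemma~\ref{lem:noise}, and note that $\abs{f_i(\A')-f_i(\A_t)}\le\ell h\le\abs\sigma\epsmach/4$. For either input, consider
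\[
\frac{\text{output}-f_i(\A_t)}{\sigma\epsmach}
\]
as a function of $u\in(0,\epsmach]$. It is continuous. By \eqref{eq:noise}, its limit at $u=0$ is at most $1/4$ and its value at $u=\epsmach$ is at least $3/4-o(1)$. It therefore takes the value $1/2$ for both inputs, which proves the claim.

The algorithms have separate rounding errors, so these choices can be made simultaneously. The method then returns the same $\hat\lambda$ for $\A_t$ and $\A'$, and its error is at least $h/2$ for one of them. For small $\epsmach$, both matrices have norm and eigenbasis condition number of order $t$, with constants independent of $t$. This follows from \eqref{eq:sizes} and from $\norm{\A'}/\max_j\abs{\lambda'_j}\le\kappa(\A')\le\kappa_2(\U_t)$. Since $h$ is a fixed multiple of $t^3\epsmach$, the theorem follows by taking $t$ large.
\end{proof}

An implementation may share intermediate results, or feed a computed eigenvalue back into the matrix computation as a shift. To cover this, define an \emph{extended formula} by also allowing nodes $v=\psi(a_1,\dots,a_r)$. Here the earlier nodes $a_j$ must be similarity invariant in exact arithmetic, and $\psi$ must be continuously differentiable near the values they take on $\cls$. The complete eigenvalue algorithm of \cite{HZ25} is of this form away from the singularities of its scalar functions.

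\begin{theorem}
\label{thm:shared}
Let $n\ge3$, and let $\cls$ be the similarity class of any matrix with distinct real eigenvalues. Suppose that, in exact arithmetic, an extended formula returns the $i$th smallest eigenvalue on a neighborhood of $\cls$. Then there are $c>0$ and matrices $\A\in\cls$ with arbitrarily large $\kappa(\A)$, at each of which the worst-case error is at least $c\,\kappa(\A)^2\norm{\A}\epsmach$ for all sufficiently small $\epsmach$.
\end{theorem}

\begin{proof}
The new nodes, their arguments and the partial derivatives $\partial_j\psi$ are constant on $\cls$. Hence all $v$ and $\bar v$ still agree with polynomials on $\cls$. For $\X,\Y\in\cls$, a new node satisfies $r_v=\sum_j\partial_j\psi\,r_{a_j}$, with no source term. Thus \eqref{eq:secant} holds on $\cls$, and the proof of Lemma~\ref{lem:three} applies unchanged. Its hypothesis is met: $\nabla F(\lambda)$ is a coordinate vector, whereas a nonzero affine function cannot vanish at $n-1\ge2$ points.

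Lemma~\ref{lem:growth} now gives a path satisfying \eqref{eq:sizes} and a multiplication $v$ with $\abs{v(\A_t)\bar v(\A_t)}\ge c't^3$ for large $t$. Setting $\delta_v=\epsmach$ and all other rounding errors to zero produces an error of at least $(c't^3+o(1))\epsmach$.
\end{proof}

\emph{Remark (scope of the lower bounds).} The QR algorithm escapes these results because it divides by quantities, such as vector norms, that are not invariants. Error-free transformations \cite{Dekker} escape them in a different way. They simulate higher precision by using properties of rounding that the standard model does not contain.

\section{Eigenvalues: upper bound}
\label{sec:upper}

We now construct a method that matches Theorem~\ref{thm:lower}. Eigenvalues may be complex or repeated in this section.

For $y=(y_1,\dots,y_n)$ and $1\le k\le n$, with $p_m=p_m(y)$ and $p_0=n$, define
\begin{equation}
H_k(z;y)=\det\begin{bmatrix}p_0&p_1&\cdots&p_k\\ \vdots&\vdots&&\vdots\\ p_{k-1}&p_k&\cdots&p_{2k-1}\\ 1&z&\cdots&z^k\end{bmatrix}
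=\sum_{\abs T=k}\ \prod_{\substack{i,j\in T\\ i<j}}(y_i-y_j)^2\prod_{i\in T}(z-y_i).
\label{eq:heine}
\end{equation}
The sum is over subsets of $\{1,\dots,n\}$. This identity is Heine's formula for orthogonal polynomials \cite[\S2.2]{Szego}, and it follows from the Cauchy--Binet formula. The leading coefficients are the subdiscriminants, see \cite{Parlett,Domokos,HZ21}. We need one consequence. Suppose that the indices are divided into $k$ groups of sizes $m_c\ge1$, and that $y_i=w_c$ on group $c$. Only sets $T$ that meet every group contribute, so
\begin{equation}
H_k(z;y)=\prod_cm_c\ \prod_{c<c'}(w_c-w_{c'})^2\ \prod_c(z-w_c).
\label{eq:groups}
\end{equation}
This is a polynomial identity, and the $w_c$ need not be distinct.

Introduce indeterminates $s=(s_1,\dots,s_n)$. For a matrix $\A$ with eigenvalues $\lambda$, put
\begin{equation}
b_0(z)=z,\qquad b_k(z)=b_{k-1}(z)+s_k\,H_k\bigl(b_{k-1}(z);\,b_{k-1}(\lambda)\bigr),\quad k=1,\dots,n,
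\label{eq:recursion}
\end{equation}
where $b_{k-1}$ acts on $\lambda$ entrywise. The traces
\[
\pi_{k,m}=\tr b_k(\A)^m=p_m(b_k(\lambda)),\qquad 0\le k\le n,\quad 1\le m\le2n,
\]
are polynomials in $s$ whose coefficients are invariants of $\A$. \emph{These coefficients form our list.} Algorithm~\ref{alg:general} gives a formula for each of them. It stores every scalar and matrix as a polynomial in $s$ and performs sums and products on the coefficients in the usual way. Multiplication by $s_k$ only relabels coefficients and is exact.

\begin{algorithm}[ht]
\caption{Evaluation of the redundant invariants}
\label{alg:general}
\begin{algorithmic}
\Require $\A\in\R^{n\times n}$
\For{$k=0,\dots,n$}
\State For $k\ge1$, expand the determinant \eqref{eq:heine} with $p_m=\pi_{k-1,m}$ as $\sum_{m=0}^kh_{k,m}z^m$
\State $\Y_0=\I$
\State $\Y_m=\textsc{Apply}(k,\Y_{m-1})$ and $\pi_{k,m}=\tr\Y_m$ for $m=1,\dots,2n$
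\EndFor
\State \Return the coefficients of all $\pi_{k,m}$
\Function{Apply}{$k,\X$} \Comment{Computes $b_k(\A)\X$}
\State For $k=0$, \Return $\A\X$
\State $\X_0=\X$, and $\X_m=\textsc{Apply}(k-1,\X_{m-1})$ for $m=1,\dots,k$
\State \Return $\X_1+s_k\sum_{m=0}^kh_{k,m}\X_m$
\EndFunction
\end{algorithmic}
\end{algorithm}

\emph{Remark (idea of the construction).} Suppose that the spectrum of $b_{k-1}(\A)$ consists of $k$ narrow clusters. By \eqref{eq:groups}, $H_k$ is small on every cluster and has nonzero slope there. A suitably large $s_k$ then magnifies all clusters while keeping them apart. The right size of $s_k$ depends on $\A$, and keeping $s_k$ formal postpones this choice until after the rounding errors have been made. Every matrix product has $\A$ as one factor, which is what keeps the power of $\kappa$ at two.

The essential point is that matrices with distant spectra cannot produce the same data.

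\begin{lemma}
\label{lem:separation}
There is a constant $C_n$ with the following property. Let $\A,\A'\in\R^{n\times n}$ be diagonalizable. Suppose that the formulas of Algorithm~\ref{alg:general} return the same list on $\A$, with rounding errors at most $\epsilon\le1$, and on $\A'$, with rounding errors at most $\epsilon'\le1$. Then
\[
\dist(\lambda(\A),\lambda(\A'))\le C_n(e+e'),\qquad
e=\kappa(\A)^2\norm{\A}\epsilon,\quad e'=\kappa(\A')^2\norm{\A'}\epsilon' .
\]
\end{lemma}

\begin{proof}
Write $\lambda,\lambda'$ for the spectra, $d$ for their distance, and $E=e+e'$. Primes refer to $\A'$ throughout. If the lemma fails, there is a sequence of instances with $d>0$ and $E/d\to0$. We suppress the sequence index and pass to subsequences freely. The relations $\lesssim$ and $\asymp$ hold far enough along the sequence, with constants independent of the index.

Give the entries of $\A$ weight $1$ and $s_k$ weight $1-k^2$. Since $H_k$ is homogeneous of degree $k^2$, every addition in the algorithm combines terms of equal weight. Scaling the input while keeping the same $\delta$ therefore multiplies each output by a fixed power of the scale. We may thus assume that the largest modulus among the eigenvalues of $\A$ and $\A'$ is $1$. Then $d\le2$ and $E\to0$.

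\medskip\noindent\emph{Step 1: the scales.}
Let $Z$ be the labelled collection of the $2n$ eigenvalues of both matrices. We define scales $\theta_k>0$, partitions $\mathcal P_k$ of $Z$, and radii $r_k\ge0$, starting from $\theta_0=1$.

Given $\theta_k$, pass to a subsequence on which every ratio $\abs{z-w}/\theta_k$ with $z,w\in Z$ has a limit in $[0,\infty]$. Two points lie in the same class of $\mathcal P_k$ when this limit is zero. Call a partition \emph{balanced} if every class contains equally many eigenvalues of $\A$ and of $\A'$.

Call $k\in\{1,\dots,n\}$ \emph{active} if $\mathcal P_{k-1}$ is balanced and has exactly $k$ classes. For active $k$, let $\theta_k$ be the largest distance between two points in the same class of $\mathcal P_{k-1}$, and put $r_k=\theta_{k-1}/\theta_k$. Matching the eigenvalues within each class shows that $\theta_k\ge d$. Moreover $r_k\to\infty$, and $\mathcal P_k$ is strictly finer than $\mathcal P_{k-1}$. For inactive $k$, put $\theta_k=\theta_{k-1}$ and $r_k=0$. In both cases, eventually,
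\begin{equation}
\theta_k\le1,\qquad \frac{1+r_k}{\theta_{k-1}}\le\frac2{\theta_k},\qquad\text{and}\qquad \frac E{\theta_k}\to0 .
\label{eq:scales}
\end{equation}
By induction, $\mathcal P_k$ is unbalanced or has more than $k$ classes. A balanced partition has at most $n$ classes, so $\mathcal P_n$ is unbalanced.

Choose an eigenbasis $\U$ of $\A$ with $\kappa_2(\U)\le2\kappa(\A)$. For scalar and matrix polynomials $h=\sum_\alpha h_\alpha s^\alpha$ and $\X=\sum_\alpha\X_\alpha s^\alpha$, define
\[
\abs h_r=\sum_\alpha r^\alpha\abs{h_\alpha},\qquad
\abs{\X}_r=\sum_\alpha r^\alpha\norm{\U^{-1}\X_\alpha\U},
\]
with $0^0=1$. These seminorms are submultiplicative. In particular, a fixed polynomial such as $H_k$ is bounded and Lipschitz, with respect to $\abs\cdot_r$, on arguments of bounded seminorm. For $\A'$ we use the same radii and an eigenbasis $\U'$.

\medskip\noindent\emph{Step 2: size of the exact quantities.}
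We claim that, for $z,w\in Z$,
\begin{equation}
\abs{b_k(z)}_r\lesssim1,\qquad \abs{b_k(z)-b_k(w)}_r\lesssim\abs{z-w}/\theta_k .
\label{eq:bounded}
\end{equation}
This is clear for $k=0$, and an inactive step changes neither seminorm. Let $k$ be active, and pick a representative in each class of $\mathcal P_{k-1}$. In $H_k(b_{k-1}(z);b_{k-1}(\lambda))$, replace each argument by the value of $b_{k-1}$ at the corresponding representative. By induction the arguments change by $\lesssim\theta_k/\theta_{k-1}=1/r_k$. All $k$ classes contain eigenvalues of $\A$, so \eqref{eq:groups} shows that the result is zero. Hence
\begin{equation}
\abs{H_k(b_{k-1}(z);b_{k-1}(\lambda))}_r\lesssim1/r_k .
\label{eq:small}
\end{equation}
This gives the first bound in \eqref{eq:bounded}. The second follows from \eqref{eq:scales} and
\[
\abs{b_k(z)-b_k(w)}_r\lesssim(1+r_k)\abs{b_{k-1}(z)-b_{k-1}(w)}_r .
\]
Since $\U^{-1}b_k(\A)\U=\diag(b_k(\lambda))$, the quantities $b_k(\A)$, $\pi_{k,m}$ and $h_{k,m}$ also have bounded seminorms. All of this holds equally for the polynomials $b_k'$ built from $\A'$.

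\medskip\noindent\emph{Step 3: rounding errors.}
Passing to the eigenbasis and back costs a factor $\kappa_2(\U)$ each way. The usual bounds for sums and matrix products \cite[Ch.~3]{Higham}, applied to each coefficient, therefore give the following estimates in $\abs\cdot_r$. The product $\A\X$ is computed with error $\lesssim e\abs{\X}_r$. The errors in $\X+\Y$, $h\X$ and $\tr\X$ are $\lesssim\kappa(\A)^2\epsilon$ times $\abs{\X}_r+\abs{\Y}_r$, $\abs h_r\abs{\X}_r$ and $\abs{\X}_r$, respectively. Sums and products of scalar polynomials obey the same bounds.

We next check that $\norm{\A}\gtrsim1$ and $\norm{\A'}\gtrsim1$, so that $\kappa(\A)^2\epsilon\lesssim E$ and $\kappa(\A')^2\epsilon'\lesssim E$. One of the matrices, say $\A'$, has an eigenvalue of modulus $1$, so $\norm{\A'}\ge1$. The estimates above show that its computed traces $\pi'_{0,m}$ equal $p_m(\lambda')+o(1)$. By Newton's identities, $\max_{m\le n}\abs{p_m(\lambda')}\gtrsim1$. The same numbers are computed from $\A$, where they are $\lesssim\norm{\A}^m$. Hence $\norm{\A}\gtrsim1$ as well.

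We now claim that, for every argument $\X$ that occurs,
\begin{equation}
\abs{\fl(\textsc{Apply}(k,\X))-b_k(\A)\X}_r\lesssim\frac E{\theta_k}\abs{\X}_r,
\qquad
\abs{\fl(\pi_{k,m})-\pi_{k,m}}_r\lesssim\frac E{\theta_k}.
\label{eq:rounding}
\end{equation}
Since $\abs{b_k(\A)}_r\lesssim1$ and $E/\theta_k\to0$, the first bound extends to any fixed number of successive calls, and so implies the second. The first bound holds for $k=0$. Suppose that both hold for $k-1$. Then the errors in $h_{k,m}$ are $\lesssim E/\theta_{k-1}$. The errors in $\X_m$ and in $\sum_mh_{k,m}\X_m$ are $\lesssim(E/\theta_{k-1})\abs{\X}_r$, and these matrices have seminorm $\lesssim\abs{\X}_r$. Multiplication by $s_k$ multiplies seminorms by $r_k$. Including the final addition, the error is $\lesssim(1+r_k)(E/\theta_{k-1})\abs{\X}_r$. By \eqref{eq:scales}, this proves \eqref{eq:rounding}. The same argument applies to $\A'$.

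\medskip\noindent\emph{Step 4: comparing the two matrices.}
Eq.~\eqref{eq:rounding} bounds each weighted coefficient of the error, and the number of coefficients is fixed. It therefore remains valid when each coefficient comes from a separate run. As the two computed lists agree,
\begin{equation}
\abs{\pi_{k,m}-\pi'_{k,m}}_r\lesssim E/\theta_k .
\label{eq:agree}
\end{equation}
It follows that $\abs{h_{k,m}-h'_{k,m}}_r\lesssim E/\theta_{k-1}$. Induction in \eqref{eq:recursion}, using \eqref{eq:scales} and \eqref{eq:bounded}, gives $\abs{b_k(z)-b'_k(z)}_r\lesssim E/\theta_k$ for $z\in Z$. We may thus replace $b'_n$ by $b_n$ in $\pi'_{n,m}=p_m(b_n'(\lambda'))$, and \eqref{eq:agree} yields
\begin{equation}
\abs{p_m(b_n(\lambda))-p_m(b_n(\lambda'))}_r\to0,\qquad m=1,\dots,n.
\label{eq:same-moments}
\end{equation}

\medskip\noindent\emph{Step 5: choosing the parameters.}
We substitute numbers $s_k=\gamma_kr_k$, with constants $0<\gamma_k\le1$. The value of any scalar polynomial is then bounded in modulus by its seminorm. We choose the $\gamma_k$ successively so that
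\begin{equation}
\abs{b_k(z)-b_k(w)}\asymp\min\{1,\abs{z-w}/\theta_k\},\qquad z,w\in Z.
\label{eq:zoom}
\end{equation}
This holds for $k=0$ and is preserved by inactive steps. Let $k$ be active. Along a subsequence, all $b_{k-1}(z)$ converge. By \eqref{eq:zoom} for $k-1$, there are $k$ distinct limits $w_c$, one for each class of $\mathcal P_{k-1}$. By \eqref{eq:groups}, the polynomial $q=H_k(\,\cdot\,;b_{k-1}(\lambda))$ converges to a nonzero multiple of $\prod_c(\,\cdot-w_c)$, whose roots are simple.

Suppose that $z$ and $w$ lie in the same class of $\mathcal P_{k-1}$. Then
\[
b_k(z)-b_k(w)=\bigl(b_{k-1}(z)-b_{k-1}(w)\bigr)\bigl(1+\gamma_kr_k\,q[b_{k-1}(z),b_{k-1}(w)]\bigr).
\]
The divided difference $q[\cdot,\cdot]$ has a nonzero limit, and $r_k\to\infty$. For any fixed $\gamma_k>0$, the modulus is thus $\asymp r_k\abs{z-w}/\theta_{k-1}=\abs{z-w}/\theta_k$, which is at most $1$.

Suppose that they lie in different classes. Then $\abs{z-w}/\theta_k\to\infty$ and $\abs{b_{k-1}(z)-b_{k-1}(w)}\asymp1$. By \eqref{eq:small}, passing from $b_{k-1}$ to $b_k$ moves each value by at most a constant times $\gamma_k$. For a small enough $\gamma_k$, the two values stay apart. This proves \eqref{eq:zoom}.

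Finally, pass to a subsequence on which all $b_n(z)$ converge. By \eqref{eq:zoom}, two limits coincide exactly when the points lie in the same class of $\mathcal P_n$. This partition is unbalanced, so the limits of $b_n(\lambda)$ and $b_n(\lambda')$ are different multisets of $n$ numbers. By \eqref{eq:same-moments} they have the same first $n$ power sums. This contradicts Newton's identities.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $n$ there is a recovery map $\Phi$, independent of $\epsmach$, such that the invariant method formed by $\Phi$ and the branch-free formulas of Algorithm~\ref{alg:general} satisfies
\[
\dist(\hat\lambda,\lambda(\A))\le2C_n\,\kappa(\A)^2\,\norm{\A}\,\epsmach
\]
for all diagonalizable $\A\in\R^{n\times n}$, all $\epsmach\le1$ and all admissible rounding errors.
\end{theorem}

\begin{proof}
Given a list $y$, consider all pairs $(\A',\epsilon')$, with $\A'$ diagonalizable and $\epsilon'\le1$, for which the formulas can return $y$. If there are none, put $\Phi(y)=0$. Otherwise, take a sequence of such pairs along which $e'=\kappa(\A')^2\norm{\A'}\epsilon'$ tends to its infimum $e_*$. By Lemma~\ref{lem:separation} their spectra are bounded. Let $\Phi(y)$ be a limit point of these spectra.

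If $y$ was computed from $\A$, then $(\A,\epsmach)$ is one of the pairs, so its value $e$ is at least $e_*$. Lemma~\ref{lem:separation} gives $\dist(\Phi(y),\lambda(\A))\le C_n(e+e_*)\le2C_ne$.
\end{proof}

\emph{Remark (cost).} Theorem~\ref{thm:upper} concerns the information that computed invariants carry, and it does not give a practical solver. One call of $\textsc{Apply}(n,\cdot)$ already multiplies by $\A$ a total of $n!$ times. The recovery map is defined by a minimization, and the proof gives no estimate of $C_n$.

\section{Eigenvalues of $3\times3$ matrices}

For $n=3$ and real spectrum, one redundant invariant is enough and the recovery is explicit. With $\bS=\dev\A$, define
\begin{equation}
\bR=2J_2\bS^2-3J_3\bS-\tfrac43J_2^2\,\I,\qquad K=\tr\bR^2 .
\label{eq:K}
\end{equation}
The matrix $3\bR$ is the polynomial $H_2$ of the spectrum of $\bS$, evaluated at $\bS$. For symmetric matrices, obtaining the angle from norms of quadratic polynomials in $\bS$ is the idea of Harari and Albocher \cite{HA22}. We use the trace of the square, which is invariant under all similarities.

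The identities $\tr\bS=0$, $\tr\bS^2=2J_2$, $\tr\bS^3=3J_3$ and $\tr\bS^4=2J_2^2$ give
\[
K=\tfrac83J_2^4-18J_2J_3^2=\tfrac23J_2\Delta .
\]
Consequently, the angle in \eqref{eq:trig} satisfies
\begin{equation}
\bigl(J_3\sqrt{27J_2},\ \sqrt{3K/2}\bigr)=2J_2^2\,(\cos\varphi,\sin\varphi).
\label{eq:angle}
\end{equation}
This leads to Algorithm~\ref{alg:three}. We assume that square roots and numerical constants have relative error at most $\epsmach$, and that $\atantwo$ and $\cos$ have absolute error $\mathcal O(\epsmach)$. We set $\atantwo(0,0)=0$.

\begin{algorithm}[ht]
\caption{Evaluation of the eigenvalues of a $3\times3$ matrix}
\label{alg:three}
\begin{algorithmic}
\Require $\A\in\R^{3\times3}$, diagonalizable with real spectrum
\State $S_{ij}=A_{ij}$ and $S_{ii}=\frac13\bigl((A_{ii}-A_{jj})+(A_{ii}-A_{kk})\bigr)$ for $\{i,j,k\}=\{1,2,3\}$ \Comment{Deviator}
\State $\mathbf P=\bS\bS$
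\State $I_1=\tr\A$, \ $J_2=\frac12\tr\mathbf P$, \ $J_3=\frac13\tr(\bS\mathbf P)$
\State $\bR=2J_2\mathbf P-3J_3\bS-\frac43J_2^2\I$, \ $K=\sum_{i,j}R_{ij}R_{ji}$ \Comment{Redundant invariant}
\State $\varphi=\atantwo\bigl(\sqrt{3\abs K/2},\ J_3\sqrt{27\abs{J_2}}\bigr)$
\State \Return $\lambda_k=\frac13\bigl(I_1+2\sqrt{3\abs{J_2}}\cos((\varphi+2\pi k)/3)\bigr)$ for $k=1,2,3$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:three}
Under these assumptions there is an absolute constant $C$ such that, for every diagonalizable $\A\in\R^{3\times3}$ with real eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$, Algorithm~\ref{alg:three} satisfies
\[
\abs{\fl(\lambda_k)-\lambda_k}\le C\bigl(\kappa(\A)^2\norm{\dev\A}+\norm{\A}\bigr)\epsmach,\qquad k=1,2,3.
\]
\end{theorem}

\begin{proof}
Hats denote computed quantities. The errors in $I_1$ and in the final addition and division by three are $\mathcal O(\norm{\A}\epsmach)$. It remains to bound the error in the trigonometric term. Because the deviator is formed from diagonal differences, as in \cite{HZ25}, we have $\norm{\hat\bS-\bS}=\mathcal O(\norm{\bS}\epsmach)$. If $\bS=0$, the trigonometric term is computed as exactly zero.

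Otherwise, by homogeneity, we may assume that $\bS$ has spectral radius $1$. Write $\kappa=\kappa(\A)$ and $e=\kappa^2\norm{\bS}\epsmach$. Then $1\le\norm{\bS}\le\kappa$ and $\frac34\le J_2\le1$. We must show that the error is $\mathcal O(e)$. Let $c_0>0$ be a sufficiently small absolute constant.

Suppose that $e>c_0$. We have $\hat J_2=J_2+\mathcal O(\norm{\bS}^2\epsmach)=\mathcal O(1+e)$. The exact and the computed trigonometric terms are then both $\mathcal O(\sqrt{1+e})$, which is $\mathcal O(e)$.

Suppose that $e\le c_0$. Choose an eigenbasis with $\kappa_2(\U)\le2\kappa$, and put $\norm{\X}_U=\norm{\U^{-1}\X\U}$. The exact matrices $\bS,\mathbf P,\bR$ are $\mathcal O(1)$ in this norm. The elementary estimates in Step~3 of Lemma~\ref{lem:separation}, with $\bS$ in place of $\A$, show in turn that
\[
\norm{\hat\bS-\bS}_U,\quad\norm{\hat{\mathbf P}-\mathbf P}_U,\quad\abs{\hat J_2-J_2},\quad\abs{\hat J_3-J_3},\quad\norm{\hat\bR-\bR}_U
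\]
are all $\mathcal O(e)$. The matrix $\U^{-1}\bR\U$ is real and diagonal, so $\norm{\bR}_U\le\sqrt K=\mathcal O(1)$. Hence $\tr\hat\bR^2=K+\mathcal O(e\sqrt K+e^2)$. The rounding error in forming this trace is
\[
\mathcal O(\epsmach\norm{\hat\bR}^2)=\mathcal O(\epsmach\kappa^2\norm{\hat\bR}_U^2)=\mathcal O\bigl(e(K+e^2)\bigr).
\]
Altogether $\abs{\hat K-K}=\mathcal O(e\sqrt K+e^2)$, and therefore
\[
\bigl|\abs{\hat K}^{1/2}-K^{1/2}\bigr|=\mathcal O(e).
\]
Indeed, if $\sqrt K\ge e$, the left side is at most $\abs{\hat K-K}/\sqrt K$. Otherwise both roots are $\mathcal O(e)$.

The point \eqref{eq:angle} is thus computed with error $\mathcal O(e)$. Its length is $2J_2^2\ge9/8$, and both it and its computed value lie in the closed upper half-plane. For small $c_0$ this gives $\hat\varphi=\varphi+\mathcal O(e)$, and the claim follows from \eqref{eq:trig}.
\end{proof}

By Theorems~\ref{thm:lower} and~\ref{thm:shared}, neither a different choice of invariants nor a different division-free evaluation of them can lower the exponent of $\kappa$ in this bound.

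\section{Conclusion}

In the standard model, the best accuracy of eigenvalues recovered from division-free invariants is of order $\kappa^2\norm{\A}\epsmach$ for every $n\ge3$. The two difficulties seen in closed-form solvers therefore have different causes. The loss of digits at coalescing eigenvalues can be removed in every dimension by adding invariants. The extra factor $\kappa$ for ill-conditioned eigenbases is inherent in the approach, and it is present even when the eigenvalues are well separated.

For $3\times3$ matrices with real spectrum, Algorithm~\ref{alg:three} reaches this limit with one matrix product and a few traces. We have not benchmarked it or optimized its constant. For general $n$, it remains open whether the bound of Theorem~\ref{thm:upper} can be attained with polynomially many invariants, formulas of polynomial size and an efficient recovery map.

\end{document}
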